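\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\def\cA{{\mathcal A}}\def\cC{{\mathcal C}}\def\cD{{\mathcal D}}\def\cI{{\mathcal I}}
\def\cL{{\mathcal L}}\def\cP{{\mathcal P}}\def\cQ{{\mathcal Q}}\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}\def\cT{{\mathcal T}}\def\cX{{\mathcal X}}\def\bR{{\mathbb R}}
\def\one{{\mathbf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}

\title{Sharp Iteration Complexity of a Three-Block ADMM for\\ Nearest Correlation Matrix Problems and Extensions}
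\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Chen and Liu identified a modified $3$-block ADMM for convex quadratic semidefinite programming with a $3$-operator splitting, and left its iteration complexity open. We determine this complexity for the weighted nearest correlation matrix problem. If the weights lie in $[\mu,L]$ with $\mu>0$, and $\nu$ is the largest weighted sum of squares of an off-diagonal row of the data, then the method with penalty $\sigma$ converges globally and linearly on the time scale $1/(\sigma\mu)+\sigma\nu$. This bound is independent of the dimension, needs no strict complementarity, and is attained for every admissible $\sigma$. For $n\times n$ data with entries in $[-1,1]$ and comparable weights, an explicit penalty gives accuracy $\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ iterations. This matches the iteration bound of interior-point methods, at the cost of one eigenvalue decomposition per iteration. Higham's alternating projection method is a special case. We show that it contracts by an explicit factor at every step, that $\nu/(1+\nu)$ is the sharp bound on its asymptotic factor, and that its worst-case time scale is $n$. The results extend to the nearest Euclidean distance matrix problem and to all nondegenerate, strongly convex quadratic semidefinite programs.
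\end{abstract}

\section{Introduction}

The best known instance of convex quadratic semidefinite programming (CQSDP) is the weighted nearest correlation matrix (NCM) problem
\begin{equation}\label{ncm}
\min_X\ \frac12\sum_{i,j}\omega_{ij}(X_{ij}-G_{ij})^2\quad\mbox{s.t.}\quad \diag(X)=\one,\ \ X\in\cS^n_+ .
\end{equation}
Here $G$ is a symmetric matrix with unit diagonal, and the symmetric weights satisfy $0<\mu\le\omega_{ij}\le L$. Usually $G$ consists of estimated correlations, so that $|G_{ij}|\le1$.

Interior-point methods solve this problem to accuracy $\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ iterations \cite{NN}, but for general weights each iteration involves a linear system in about $n^2/2$ unknowns \cite{Toh}. Large instances are therefore solved by methods based on the projection onto $\cS^n_+$. These include Higham's alternating projection method \cite{Higham}, the semismooth Newton methods of Qi and Sun \cite{QS06,QS11}, and variants of the alternating direction method of multipliers (ADMM). A recent survey is \cite{NP}.

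The modified $3$-block ADMM of Chang, Liu and Li \cite{CLL} is especially cheap, because it omits the subproblem associated with the quadratic term. Chang, Chen and Liu \cite{CCL} showed that it realizes the Davis--Yin splitting \cite{DY}, added a relaxation step, and proved convergence. They named its iteration complexity and its local and global rates as open questions. As we recall in Section \ref{sec:higham}, the algorithm contains Higham's method, so the questions concern that method too.

The available linear convergence results do not give complexity bounds. Malick \cite{Malick} recognized Higham's method as a dual gradient method, and Qi and Sun \cite{QS06} proved that the generalized dual Hessians are positive definite at the solution. This implies linear convergence at an unspecified rate. Han, Sun and Zhang \cite{HSZ} obtained linear rates of ADMM for CQSDP in terms of a calmness modulus, which enters quadratically and is not estimated from the data. The recent results in \cite{KJY,DLY,LHLGY} cover much larger classes of conic programs, but they are local and rest mainly on strict complementarity. The explicit global rates in \cite{GB,DY} require one of the two proximal terms to be smooth, which fails for \eqref{ncm}. To our knowledge, no bound polynomial in $n$ and $\log(1/\varepsilon)$ has been proved for Higham's method or for an ADMM applied to \eqref{ncm}.

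In this paper we prove such bounds and show that their rates are sharp. The data enter only through $\mu$, $L$ and
\begin{equation}\label{nu}
\nu:=\max_i\sum_{j\ne i}\omega_{ij}G_{ij}^2 .
\end{equation}
With penalty $\sigma$, the modified ADMM halves its residual every $O(1/(\sigma\mu)+\sigma\nu)$ iterations, from the first iteration on (Theorem \ref{thm:ncm}). A single family of examples attains this order for all admissible $\sigma$ (Theorem \ref{thm:lower}). The best worst-case time scale is therefore
$$
L/\mu+\sqrt{\nu/\mu},
$$
and it is achieved by a penalty that can be read off from the data. For unit weights and $|G_{ij}|\le 1$, the worst-case time scale is of order $\sqrt n$, whereas that of Higham's method is of order $n$. For Higham's method we also find the sharp constant (Theorem \ref{thm:higham}).

The proof of the main bound has three ingredients. The first is a general fact: for a strongly convex objective, the time scale of the algorithm is proportional to the error bound modulus, and not to its square. A gain of this kind was known for two subspaces, by the eigenvalue computations of Arag\'on Artacho and Campoy \cite{AC}, and for linear programming when restarts are added \cite{AHLL}. Our argument needs neither linearity nor restarts. It monitors a Lagrangian value, a device also found in \cite{HL,LY}. The second ingredient is an explicit error bound, which is a global and quantitative form of the nondegeneracy property found in \cite{QS06}. The third is a maximum principle for the individual rows of the iterates, which removes the dimension from the estimate.

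Section \ref{sec:prel} recalls the algorithm and its operator form. Section \ref{sec:higham} treats Higham's method. Section \ref{sec:eb} converts error bounds into rates, and Section \ref{sec:ncm} gives the upper and lower bounds for \eqref{ncm}. Section \ref{sec:ext} extends the upper bound to other problems, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{Basic Concepts}

All spaces are finite dimensional and Euclidean. For a matrix, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|_{\rm row}$ is the largest Euclidean norm of a row. We write $\|x\|_\cQ^2=\ip{x}{\cQ x}$, and $\one$ is the vector of ones. The projection of the space $\cS^n$ of symmetric matrices onto the positive semidefinite cone $\cS^n_+$ is denoted by $\Pi$. The function
\begin{equation}\label{psi}
\psi(U):=\tfrac12\|\Pi(U)\|^2=\max_{Y\in\cS^n_+}\left\{\ip UY-\tfrac12\|Y\|^2\right\}
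\end{equation}
is convex, and its gradient is the nonexpansive map $\Pi$.

\subsection{The Convex Composite Quadratic Program}

Let $\theta$ be a closed proper convex function on a space $\cX$, with conjugate $\theta^*$. Let $\cQ$ be a self-adjoint linear operator and $\cA$ a linear map. As in \cite{CCL}, we consider
\begin{equation}\label{cqp}
\min_x\ F(x):=\theta^*(x)+\tfrac12\ip x{\cQ x}+\ip cx\quad\mbox{s.t.}\quad\cA x=b .
\end{equation}

\begin{asmp}\label{as}
The map $\cA$ is surjective, some point in the relative interior of the domain of $\theta^*$ satisfies $\cA x=b$, and $\mu\cI\preceq\cQ\preceq L\cI$ with $\mu>0$.
\end{asmp}

This assumption is in force throughout. It implies that \eqref{cqp} has a unique solution $x^*$ and that Lagrange multipliers exist. CQSDP is the case in which $\theta^*$ is the indicator function of $\cS^n_+$, and we then use capital letters for the variables. Problem \eqref{ncm} corresponds to $(\cQ X)_{ij}=\omega_{ij}X_{ij}$, $c=-\cQ G$ and $\cA=\diag$. It satisfies Assumption \ref{as} because the identity matrix is feasible.

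Let $\cP$ be the orthogonal projector onto $\ker\cA$, and let $\cP^\perp=\cI-\cP$. Given $\sigma>0$, we associate with each $u\in\cX$ the vectors
\begin{equation}\label{xzr}
x=(\cI+\sigma\partial\theta^*)^{-1}(u),\qquad z=\frac{x-u}\sigma,\qquad
\cR(u)=\cP^\perp(x-x^*)+\sigma\cP(\cQ x+c-z).
\end{equation}
Here $-z\in\partial\theta^*(x)$ and $\cP^\perp(x-x^*)=\cA^*(\cA\cA^*)^{-1}(\cA x-b)$. Thus $\cR(u)$ is a computable KKT residual. Its zeros are the points $u^*=x^*-\sigma z^*$ given by the solutions of the KKT system.

For CQSDP we have $X=\Pi(U)$ and $\sigma Z=\Pi(-U)$, so that $X,Z\succeq0$ and $XZ=0$. For problem \eqref{ncm}, the projector $\cP$ deletes the diagonal, and
\begin{equation}\label{rncm}
\cR(U)_{ii}=X_{ii}-1,\qquad \cR(U)_{ij}=\sigma\omega_{ij}(X_{ij}-G_{ij})-\sigma Z_{ij}\quad(i\ne j).
\end{equation}

\subsection{The Modified $3$-Block ADMM}

The dual of \eqref{cqp} has the augmented Lagrangian
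\begin{align*}
\cL_\sigma(w,y,z;x)={}&\tfrac12\ip w{\cQ w}-\ip by+\theta(-z)\\
&+\ip{\cA^*y+z-\cQ w-c}x+\tfrac\sigma2\|\cA^*y+z-\cQ w-c\|^2 .
\end{align*}
We always assume that the penalty $\sigma$ and the relaxation parameter $\rho$ satisfy
\begin{equation}\label{par}
0<\sigma\le 2/L,\qquad \rho>0,\qquad \eta:=1-\rho/2-\sigma L/4>0 .
\end{equation}
This includes the whole range in which convergence is proved in \cite{CCL}.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1} (the generalized modified ADMM of \cite{CCL}).
Choose $u^0\in\cX$ and obtain $x^0,z^0$ from \eqref{xzr}. For $k=0,1,\dots$:
\begin{description}
\item[Step 1.] $w^{k+1}=x^k$.
\item[Step 2.] $y^{k+1}=\argmin_y\cL_\sigma(w^{k+1},y,z^k;x^k)$.
\item[Step 3.] With $t^k=\rho(\cA^*y^{k+1}-\cQ w^{k+1}-c)-(1-\rho)z^k$,
$$z^{k+1}=\argmin_z\left\{\theta(-z)+\ip z{x^k}+\tfrac\sigma2\|t^k+z\|^2\right\}.$$
\item[Step 4.] $x^{k+1}=x^k+\sigma(t^k+z^{k+1})$.
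\end{description}}}
\medskip

The next statement is \cite[Proposition 2]{CCL}, with the index shifted. We include its short proof.

\begin{prop}\label{prop:op}
Put $u^k:=x^k-\sigma z^k$ and $r^k:=\cR(u^k)$. Then $x^k,z^k$ are the vectors associated with $u^k$ by \eqref{xzr}, and $u^{k+1}=u^k-\rho r^k$.
\end{prop}

\begin{proof}
Steps 3 and 4 give $x^{k+1}\in\partial\theta(-z^{k+1})$, that is, $-z^{k+1}\in\partial\theta^*(x^{k+1})$. This proves the first claim. Step 2 gives
$\sigma\cA^*y^{k+1}=\sigma\cP^\perp(\cQ x^k+c-z^k)-\cP^\perp(x^k-x^*)$.
Hence $r^k=\sigma(\cQ x^k+c-z^k-\cA^*y^{k+1})$, and $u^{k+1}=x^k+\sigma t^k=u^k-\rho r^k$.
\end{proof}

We also need the averagedness estimate of Davis and Yin \cite{DY}, in the following form.

\begin{lem}\label{lem:basic}
For $u,u'\in\cX$, let $\Delta u,\Delta x,\Delta z,\Delta r$ be the differences of the corresponding vectors $u,x,z,\cR(u)$, and put
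$$\cD(u,u'):=\|\Delta r\|^2+\sigma\|\Delta x\|_\cQ^2-\sigma\ip{\Delta x}{\Delta z}.$$
Then $\ip{\Delta x}{\Delta z}\le0$, $\|\Delta x\|^2+\sigma^2\|\Delta z\|^2\le\|\Delta u\|^2$, and
$$
\cD(u,u')\le4\ip{\Delta r}{\Delta u},\qquad \eta\,\cD(u,u')\le2\ip{\Delta r}{\Delta u}-\rho\|\Delta r\|^2 .
$$
\end{lem}

\begin{proof}
The first two claims follow from the monotonicity of $\partial\theta^*$. By \eqref{xzr},
$$\cP^\perp\Delta r=\cP^\perp\Delta x,\quad \cP\Delta r=\sigma\cP(\cQ\Delta x-\Delta z),\quad
\Delta u-\Delta r=\cP(\Delta x-\sigma\cQ\Delta x)-\sigma\cP^\perp\Delta z .$$
Taking the inner product of the last identity with $\Delta r$ gives
$$\ip{\Delta r}{\Delta u}=\cD(u,u')-\sigma\ip{\cQ\Delta x}{\Delta r}.$$
The last term is at most $\sqrt{\sigma L}\,\alpha\beta$ in absolute value, where $\alpha=\|\Delta r\|$ and $\beta=\sqrt\sigma\|\Delta x\|_\cQ$. It remains to use $\sqrt{\sigma L}\,\alpha\beta\le\frac34(\alpha^2+\beta^2)$ and
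\begin{equation}\label{elem}
(2-\rho)\alpha^2-2\sqrt{\sigma L}\,\alpha\beta+2\beta^2\ge\eta(\alpha^2+\beta^2).
\end{equation}
Inequality \eqref{elem} holds for all real $\alpha,\beta$, since the form on its left has determinant $4\eta$ and trace in $(0,4)$.
\end{proof}

We apply the last estimate of the lemma to $(u^k,u^*)$, where $u^*$ is any zero of $\cR$, and to $(u^{k+1},u^k)$. This gives
\begin{align}
\|u^k-u^*\|^2-\|u^{k+1}-u^*\|^2&\ge\rho\eta\|r^k\|^2,\label{fejer}\\
\|r^k\|^2-\|r^{k+1}\|^2&\ge(\eta/\rho)\,\cD(u^{k+1},u^k).\label{resdec}
\end{align}
In particular, $\|u^k-u^*\|$ and $\|r^k\|$ are nonincreasing, and $r^k\to0$.

\section{The Rate of Higham's Method}\label{sec:higham}

In this section we consider \eqref{ncm} with $\omega_{ij}=1$, $\sigma=\rho=1$ and $U^0=G$. By \eqref{rncm}, the off-diagonal entries of $U^k$ and $U^*$ are those of $G$, and Algorithm 1 becomes
\begin{equation}\label{hig}
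X^k=\Pi(U^k),\qquad U^{k+1}=U^k+\Diag\big(\one-\diag(X^k)\big).
\end{equation}
This is Higham's alternating projection method with Dykstra's correction \cite{Higham}.

We bound the curvature of $\psi$ in diagonal directions by inserting a diagonal scaling of $\Pi(U)$ into \eqref{psi}. Such scalings are commonly used to restore a unit diagonal at the end of a computation \cite{BH}.

\begin{lem}\label{lem:scale}
Let $U\in\cS^n$ agree with $G$ off the diagonal, and let $X=\Pi(U)$. For all $h\in\bR^n$ and $t\in[-\frac14,\infty)^n$,
$$
\psi(U+\Diag h)-\psi(U)-\ip{\diag X}h\ \ge\ \sum_i\Big(h_it_iX_{ii}-\tfrac12(X_{ii}^2+\nu)t_i^2\Big).
$$
\end{lem}

\begin{proof}
Let $Z=X-U$. Since $XZ=0$, we have $\sum_jX_{ij}Z_{ij}=0$ for each $i$, that is,
\begin{equation}\label{rowh}
\sum_{j\ne i}X_{ij}(G_{ij}-X_{ij})=X_{ii}Z_{ii}\ge0 .
\end{equation}
Put $s_i=\sqrt{1+t_i}$ and $Y_{ij}=s_is_jX_{ij}$, so that $Y\succeq0$. By \eqref{psi}, the left side of the asserted inequality is at least $\sum_ih_it_iX_{ii}-\frac12B$, where $B:=\|Y-X\|^2+2\ip ZY$. The vanishing row sums give
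$$2\ip ZY=\sum_{i\ne j}X_{ij}(G_{ij}-X_{ij})(s_i-s_j)^2 .$$
Using also $(s_is_j-1)^2=t_it_j+(s_i-s_j)^2$, we obtain
$$
B=\sum_iX_{ii}^2t_i^2+\sum_{i\ne j}\Big(X_{ij}^2t_it_j+X_{ij}G_{ij}(s_i-s_j)^2\Big).
$$

Fix $i\ne j$ and write $x=X_{ij}$, $g=G_{ij}$. We have $(s_i-s_j)^2=\lambda(t_i-t_j)^2$ with $\lambda=(s_i+s_j)^{-2}\in(0,\frac13]$. For fixed $\lambda$, the quadratic form $x^2t_it_j+\lambda xg(t_i-t_j)^2$ has the eigenvalues $\frac12x^2$ and $\frac12(4\lambda xg-x^2)$. Both are at most $\frac12\big(g^2-2x(g-x)\big)$. For the first, this says $(g-x)^2\ge0$. For the second, it says $g^2-(2+4\lambda)xg+3x^2\ge0$, which holds because $(2+4\lambda)^2\le100/9<12$. Summing over the pairs and using \eqref{rowh}, we get
$$
B\le\sum_it_i^2\Big(X_{ii}^2+\sum_{j\ne i}\big(G_{ij}^2-2X_{ij}(G_{ij}-X_{ij})\big)\Big)\le\sum_i(X_{ii}^2+\nu)t_i^2,
$$
as required.
\end{proof}

\begin{thm}\label{thm:higham}
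For every $G$, the iteration \eqref{hig} satisfies, for all $k\ge0$,
$$
\|U^{k+1}-U^*\|^2\le\frac{\nu+1}{\nu+2}\,\|U^k-U^*\|^2,\qquad
\|X^k-X^*\|\le\frac{\nu\sqrt n}4\Big(\frac{\nu+1}{\nu+2}\Big)^{k/2}.
$$
Moreover, unless it terminates finitely,
\begin{equation}\label{asym}
\limsup_{k\to\infty}\frac{\|U^{k+1}-U^*\|}{\|U^k-U^*\|}\le\frac\nu{\nu+1}.
\end{equation}
\end{thm}

\begin{proof}
Write $U^k=U^*+\Diag h^k$ and $\phi(h)=\psi(U^*+\Diag h)-\psi(U^*)-\ip{\one}{h}$. The function $\phi$ is convex, $\nabla\phi$ is nonexpansive, $\phi(0)=0$ and $\nabla\phi(0)=0$. As observed in \cite{Malick}, \eqref{hig} reads $h^{k+1}=h^k-\nabla\phi(h^k)$.

We first show that $U^k_{ii}\ge1-\nu/4$ for all $k$. This holds for $k=0$. If $X^k_{ii}\le1$, then $U^{k+1}_{ii}\ge U^k_{ii}$. If $X^k_{ii}\ge1$, then \eqref{rowh} and $x(g-x)\le g^2/4$ give $Z^k_{ii}\le\nu/4$, while $U^{k+1}_{ii}=1-Z^k_{ii}$. In the same way, $U^*_{ii}=1-Z^*_{ii}\in[1-\nu/4,1]$. Hence $h^k_i\ge-\nu/4$ and $\|h^0\|\le\nu\sqrt n/4$.

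We may therefore apply Lemma \ref{lem:scale} at $U^*$ with $h=h^{k+1}$ and $t=h^{k+1}/(\nu+1)$. Together with the usual estimate for a gradient step, this gives
\begin{align*}
\frac{\|h^{k+1}\|^2}{2(\nu+1)}\le\phi(h^{k+1})&\le\phi(h^k)-\tfrac12\|\nabla\phi(h^k)\|^2\\
&\le\ip{\nabla\phi(h^k)}{h^k}-\tfrac12\|\nabla\phi(h^k)\|^2=\tfrac12\big(\|h^k\|^2-\|h^{k+1}\|^2\big).
\end{align*}
The two global estimates follow.

Finally, let $0<m<1/(\nu+1)$. Near $U^*$ the entries $X_{ii}$ are close to $1$. Lemma \ref{lem:scale} with $t_i=h_iX_{ii}/(X_{ii}^2+\nu)$ then shows that $\phi$ is $m$-strongly convex on a small ball around $0$. The Hessian of $\phi$ exists almost everywhere on this ball and lies between $mI$ and $I$. Hence the Lipschitz map $h\mapsto h-\nabla\phi(h)$ has Lipschitz constant at most $1-m$ there. Letting $m\uparrow1/(\nu+1)$ proves \eqref{asym}.
\end{proof}

\begin{rem}
The bound \eqref{asym} is sharp for every $n\ge2$. Let all off-diagonal entries of $G$ equal $g>1$. Then $U^k$ has exactly one positive eigenvalue $\lambda_k>n$, with eigenvector $\one$, and $\lambda_{k+1}-n=(1-1/n)(\lambda_k-n)$. The error therefore contracts by exactly $1-1/n$ at every step, while $\nu/(\nu+1)\to1-1/n$ as $g\downarrow1$.
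\end{rem}

\begin{rem}
The proof shows that every Clarke generalized Hessian of the dual function $\phi$ at the solution has its spectrum in $[1/(\nu+1),1]$. This quantifies the positive definiteness theorem of \cite{QS06}. If $|G_{ij}|\le1$, the condition number is at most $n$.
\end{rem}

\section{From Error Bounds to Convergence Rates}\label{sec:eb}

We return to problem \eqref{cqp} and to general parameters, for which Algorithm 1 is no longer a gradient method. If an error bound with modulus $\Lambda$ holds, then \eqref{fejer} gives linear convergence on the time scale $\Lambda^2$. The next theorem replaces $\Lambda^2$ by $\Lambda$.

\begin{thm}\label{thm:rate}
Let $\Lambda\ge13/(\eta\sigma\mu)$, and suppose that $\dist(u^k,\cR^{-1}(0))\le\Lambda\|r^k\|$ for all $k\ge0$. Then $\|r^k\|$ is at least halved by any $\lfloor48\Lambda/\rho\rfloor$ consecutive iterations, and
\begin{equation}\label{rate}
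\|x^k-x^*\|\le\Lambda\|r^k\|\le2\Lambda\,\|r^0\|\;2^{-\rho k/(48\Lambda)}\qquad(k\ge0).
\end{equation}
\end{thm}

\begin{proof}
Put $g^k=\cQ x^k+c-z^k\in\partial F(x^k)$. By \eqref{xzr}, we have $\sigma\cP g^k=\cP r^k$ and $\cP^\perp(x^k-x^*)=\cP^\perp r^k$. Define
$$
\Phi_k:=\sigma\big(F(x^*)-F(x^k)+\ip{\cP^\perp g^k}{x^k-x^*}\big).
$$

We first bound $\Phi_k$. Let $u^*$ be any zero of $\cR$, and let $g^*\in\partial F(x^*)$ be the corresponding subgradient. Write
$$
\Phi_k=\sigma\big(F(x^*)-F(x^k)-\ip{g^k}{x^*-x^k}\big)-\ip{\cP r^k}{x^k-x^*}.
$$
By convexity, the first term lies between $0$ and $\sigma\ip{g^k-g^*}{x^k-x^*}$, which is at most $\cD(u^k,u^*)$. Lemma \ref{lem:basic} gives $|\Phi_k|\le5\|r^k\|\|u^k-u^*\|$. Consequently
\begin{equation}\label{Phi}
|\Phi_k|\le5\Lambda\|r^k\|^2\quad\mbox{and}\quad\Phi_k\to0 .
\end{equation}

Next we estimate the decrease of $\Phi_k$. Let $\Delta$ denote the increment from $k$ to $k+1$, and put $\cT=\cI-\sigma\cQ$. The operator norm of $\cT$ is at most $1$. Since $F(x^{k+1})-F(x^k)\ge\ip{g^k}{\Delta x}$,
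$$
\Phi_k-\Phi_{k+1}\ge\ip{\cP r^k}{\Delta x}-\ip{\cP^\perp r^{k+1}}{\sigma\Delta g}.
$$
From $\Delta x-\sigma\Delta z=-\rho r^k$ we get $\sigma\Delta g=-\cT\Delta x-\rho r^k$. We also have $\sigma\cP\Delta g=\cP\Delta r$. Writing $\cP^\perp=\cI-\cP$, and then using $\|r^{k+1}\|\le\|r^k\|$ and $\rho<2$, we find
\begin{align*}
\Phi_k-\Phi_{k+1}&\ge\rho\|r^k\|^2+\ip{\cP r^k+\cT r^{k+1}}{\Delta x}+\ip{\rho r^k+\cP r^{k+1}}{\Delta r}\\
&\ge\rho\|r^k\|^2-\|r^k\|\big(2\|\Delta x\|+3\|\Delta r\|\big)\\
&\ge\frac\rho2\|r^k\|^2-\frac{13}{2\rho}\big(\|\Delta x\|^2+\|\Delta r\|^2\big).
\end{align*}
Strong convexity controls the last term. Indeed, \eqref{resdec} and $\sigma\mu\le2$ give
$$
\|\Delta x\|^2+\|\Delta r\|^2\le\frac{2\rho}{\eta\sigma\mu}\big(\|r^k\|^2-\|r^{k+1}\|^2\big).
$$
Hence $\Phi_k+\Lambda\|r^k\|^2$ decreases by at least $\frac\rho2\|r^k\|^2$ at step $k$. Summing and using \eqref{Phi}, we obtain
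$$
\sum_{j\ge k}\|r^j\|^2\le\frac{12\Lambda}\rho\,\|r^k\|^2 .
$$
Let $m=\lfloor48\Lambda/\rho\rfloor\ge1$. The left side is at least $(m+1)\|r^{k+m}\|^2$, so $\|r^{k+m}\|\le\frac12\|r^k\|$. Since $\|x^k-x^*\|\le\|u^k-u^*\|$ for every zero $u^*$, estimate \eqref{rate} follows.
\end{proof}

\begin{rem}
Linear dependence on the modulus is the best possible. Since $\|u^k-u^0\|\le\rho k\|r^0\|$, halving the distance to $\cR^{-1}(0)$ takes at least $\dist(u^0,\cR^{-1}(0))/(2\rho\|r^0\|)$ iterations on every instance. Strong convexity is also needed. For $\cQ=0$ and two lines meeting at a small angle $\vartheta$, the modulus is $1/\sin\vartheta$, while the Douglas--Rachford factor is $\cos\vartheta$ \cite{BBNPW}.
\end{rem}

To establish an error bound, it is enough to control the component of the dual error in $\Ran\cA^*$. For a point $u$ and a fixed zero $u^*$ of $\cR$, we use the notation
\begin{equation}\label{not}
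d=x-x^*,\qquad e=\sigma(z-z^*),\qquad r=\cR(u),\qquad\gamma=-\ip de\ge0 .
\end{equation}
By \eqref{xzr}, $\cP e=\cP(\sigma\cQ d-r)$. For CQSDP, $\gamma=\sigma\ip Z{X^*}+\sigma\ip{Z^*}X\ge\sigma\ip Z{X^*}$. Given a number $\nu\ge0$, which for \eqref{ncm} is always \eqref{nu}, we put
\begin{equation}\label{K}
K:=\frac1{\sigma\mu}+\sigma\nu,\qquad a:=\sigma\sqrt\nu\,\|d\|_\cQ+\sqrt{\nu/\mu}\,\|r\| .
\end{equation}
Note that $K\ge\frac12$ and $K\ge2\sqrt{\nu/\mu}$.

\begin{lem}\label{lem:red}
If $\|\cP^\perp e\|\le2a+\sqrt{\Theta\gamma}$ for some $\Theta\ge0$, then $\|u-u^*\|\le(26K+4\Theta)\|r\|$.
\end{lem}

\begin{proof}
Let $v=u-u^*=d-e$. Then $v=\cP(\cI-\sigma\cQ)d+r-\cP^\perp e$. The Cauchy--Schwarz inequality and the bound $\cD(u,u^*)\le4\|r\|\|v\|$ give
\begin{align*}
\|v\|&\le\big(1+2\sqrt{\nu/\mu}\big)\|r\|+\big((\sigma\mu)^{-1/2}+2\sqrt{\sigma\nu}\big)\sqrt\sigma\|d\|_\cQ+\sqrt{\Theta\gamma}\\
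&\le3K\|r\|+\sqrt{(5K+\Theta)\,\cD(u,u^*)}\\
&\le3K\|r\|+\tfrac12\|v\|+2(5K+\Theta)\|r\| .
\end{align*}
Rearranging proves the claim.
\end{proof}

\section{The Weighted Nearest Correlation Matrix Problem}\label{sec:ncm}

\subsection{The Upper Bound}

The error bound below involves the diagonal entries of $\sigma Z^k$. Estimating them through \eqref{fejer} would introduce a power of $n$. We use instead the fact that $XZ=0$ makes each row of $X$ orthogonal to the same row of $Z$. As a result, each row satisfies an energy inequality of its own.

\begin{prop}\label{prop:row}
For problem \eqref{ncm}, let $\zeta:=\max\{\|U^0\|_{\rm row},\,9K/\eta\}$. Then $\|U^k\|_{\rm row}\le\zeta$ and $\sigma Z^k_{ii}\le\zeta$ for all $k$ and $i$.
\end{prop}

\begin{proof}
Fix $k$ and $i$. We split the $i$-th row of a matrix into its diagonal entry and its off-diagonal part. Write the $i$-th rows of $X^k$, $\sigma Z^k$ and $G$ as $(\xi,x)$, $(\tau,s)$ and $(1,g)$, and let $\Omega=\Diag(\omega_{ij})_{j\ne i}$. Then
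$$\xi,\tau\ge0,\qquad \xi\tau+\ip xs=0,\qquad \|g\|_\Omega^2\le\nu .$$
The $i$-th rows of $U^k$ and $r^k$ are
$$U_i=(\xi-\tau,\ x-s),\qquad R_i=(\xi-1,\ p),\qquad\mbox{where }p=\sigma\Omega(x-g)-s .$$
By orthogonality, $\tau\le\|U_i\|$. It therefore suffices to show that $\|U_i-\rho R_i\|\le\max\{\|U_i\|,9K/\eta\}$.

We have $U_i-R_i=\big(1-\tau,\ g+(I-\sigma\Omega)(x-g)\big)$. Using $\ip xs=-\xi\tau$, we compute
$$
\ip{R_i}{U_i-R_i}=\xi+\tau-1+\sigma\ip{\Omega(x-g)}x-\sigma\ip{\Omega(x-g)}p .
$$
Let $t=\|x-g\|_\Omega$. Then $\ip{\Omega(x-g)}x\ge t^2-t\sqrt\nu$ and $\ip{\Omega(x-g)}p\le\sqrt L\,t\|R_i\|$. By \eqref{elem},
\begin{align*}
\frac{\|U_i\|^2-\|U_i-\rho R_i\|^2}\rho
&\ge\eta\big(\|R_i\|^2+\sigma t^2\big)-2\sigma t\sqrt\nu+2\tau-2\\
&\ge\eta\|R_i\|^2+\frac\eta2\sigma t^2+2\tau-\frac{4K}\eta .
\end{align*}
In the last step we used $2t\sqrt\nu\le\eta t^2/2+2\nu/\eta$ and $1+\sigma\nu\le2K$.

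Suppose that $\|U_i-\rho R_i\|>\|U_i\|$. Then the last expression is negative. Since $K\ge1/(\sigma\mu)\ge\frac12$, it follows that
$$
|1-\tau|\le\frac{2K}\eta,\qquad \|R_i\|\le\frac{2\sqrt K}\eta\le\frac{\sqrt8\,K}\eta,\qquad \|x-g\|\le\frac t{\sqrt\mu}\le\frac{\sqrt8\,K}\eta .
$$
Also $\|g\|\le\sqrt{\nu/\mu}\le K/2$ and $|1-\rho|\le1$. Therefore
$$\|U_i-\rho R_i\|\le|1-\tau|+\|g\|+\|x-g\|+\|R_i\|\le9K/\eta ,$$
which completes the proof.
\end{proof}

\begin{prop}\label{prop:eb}
For problem \eqref{ncm}, let $U\in\cS^n$ and $\zeta\ge K$ be such that $\sigma Z_{ii}\le\zeta$ for all $i$. Then
$$\|U-U^*\|\le(34K+24\zeta)\,\|\cR(U)\| .$$
\end{prop}

\begin{proof}
We begin with the solution. By \eqref{rncm}, $Z^*_{ij}=\omega_{ij}(X^*_{ij}-G_{ij})$ for $i\ne j$. The equation $(X^*Z^*)_{ii}=0$ then gives
$$
\sum_{j\ne i}\omega_{ij}(X^*_{ij})^2+\sum_{j\ne i}\omega_{ij}(G_{ij}-X^*_{ij})^2+2Z^*_{ii}=\sum_{j\ne i}\omega_{ij}G_{ij}^2\le\nu .
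$$
Hence, for every $i$,
\begin{equation}\label{sol}
\sum_{j\ne i}\omega_{ij}(X^*_{ij})^2\le\nu,\qquad\sum_{j\ne i}|X^*_{ij}Z^*_{ij}|\le\frac\nu2,\qquad0\le Z^*_{ii}\le\frac\nu2 .
\end{equation}

In the notation \eqref{not}, write $\cP^\perp e=H=\Diag h$. Both $\sigma Z_{ii}$ and $\sigma Z^*_{ii}$ lie in $[0,\zeta]$, so $|h_i|\le\zeta$. For $i\ne j$ we have $e_{ij}=\sigma\omega_{ij}d_{ij}-r_{ij}$. By \eqref{sol} and the Cauchy--Schwarz inequality,
\begin{equation}\label{off}
\sum_{i\ne j}|h_i|\,|X^*_{ij}|\,|e_{ij}|\le a\|h\| .
\end{equation}
Since $X^*$ has unit diagonal and $eX^*=\sigma ZX^*$, it follows that
\begin{align*}
\|h\|^2-a\|h\|\le\tr(HeX^*)&=\sigma\ip{Z^{1/2}H(X^*)^{1/2}}{Z^{1/2}(X^*)^{1/2}}\\
&\le\sqrt{\sigma\ip Z{HX^*H}}\;\sqrt\gamma .
\end{align*}
Using \eqref{sol}, \eqref{off} and $|h_ih_j|\le\frac12(h_i^2+h_j^2)$, we also have
\begin{align*}
\sigma\ip Z{HX^*H}&=\sum_i\sigma Z_{ii}h_i^2+\sum_{i\ne j}(\sigma Z^*_{ij}+e_{ij})X^*_{ij}h_ih_j\\
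&\le\Big(\zeta+\frac{\sigma\nu}2\Big)\|h\|^2+\zeta a\|h\| .
\end{align*}
If $\|h\|>2a$, these two estimates give $\|h\|^2\le(6\zeta+2\sigma\nu)\gamma$. In either case, Lemma \ref{lem:red} applies with $\Theta=6\zeta+2K$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:ncm}
Apply Algorithm 1 to problem \eqref{ncm}, with any parameters satisfying \eqref{par} and any $U^0\in\cS^n$. Then the conclusions of Theorem \ref{thm:rate} hold with
$$
\Lambda=28\max\Big\{\|U^0\|_{\rm row},\ \frac9\eta\Big(\frac1{\sigma\mu}+\sigma\nu\Big)\Big\}.
$$
\end{thm}

\begin{proof}
Let $\zeta$ be as in Proposition \ref{prop:row}. By Propositions \ref{prop:row} and \ref{prop:eb}, $\|U^k-U^*\|\le(34K+24\zeta)\|r^k\|\le28\zeta\|r^k\|$ for all $k$. Moreover, $28\zeta\ge13/(\eta\sigma\mu)$.
\end{proof}

\begin{cor}\label{cor}
Take $U^0=G$, $\rho=1$ and $\sigma=\min\{1/L,\,1/\sqrt{\mu\nu}\}$, and let $K_*=L/\mu+\sqrt{\nu/\mu}$. There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$,
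$$\|X^k-X^*\|\le\varepsilon\|G-X^*\|\qquad\mbox{whenever}\qquad k\ge CK_*\log(2K_*/\varepsilon).$$
If $|G_{ij}|\le1$ for all $i,j$, then $K_*\le L/\mu+\sqrt{nL/\mu}$.
\end{cor}

\begin{proof}
Here $\eta\ge\frac14$, $K\le2K_*$ and $\|G\|_{\rm row}\le1+\sqrt{\nu/\mu}\le K_*$. Thus $\Lambda$ is at most an absolute constant times $K_*$. Since $\sigma Z^0=X^0-G$, formula \eqref{rncm} gives $|r^0_{ij}|\le|X^0_{ij}-G_{ij}|$ for all $i,j$. As $X^0$ is the projection of $G$ onto a cone containing $X^*$, we get $\|r^0\|\le\|G-X^*\|$. Now apply \eqref{rate}. The last claim follows from $\nu\le L(n-1)$.
\end{proof}

\begin{rem}
An iteration consists of one eigenvalue decomposition and $O(n^2)$ further operations. By Lemma \ref{lem:basic}, the map $\cI-\rho\cR$ is nonexpansive, so errors made in evaluating it accumulate at most additively.
\end{rem}

\subsection{The Lower Bound}

The next theorem shows that the time scale $K$ is attained for every choice of the parameters.

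\begin{thm}\label{thm:lower}
Let $0<\mu\le L$, and let $n=N+1$, where $N$ is a positive multiple of $3$. There is an instance of \eqref{ncm} with $G_{ij}\in\{0,\pm1\}$, weights in $\{\mu,L\}$ and $\nu=L(n-2)$ that has the following property. For every $(\sigma,\rho)$ satisfying \eqref{par}, there are starting points arbitrarily close to $U^*$ for which
$$
\limsup_{k\to\infty}\|X^k-X^*\|^{1/k}\ge1-\frac{5\rho}K .
$$
\end{thm}

\begin{proof}
Divide $\{1,\dots,N\}$ into three groups of equal size. Let $\widehat G_{ij}=1$ if $i$ and $j$ lie in the same group, and $\widehat G_{ij}=-1$ otherwise. The matrix $\widehat G$ has the double eigenvalue $2N/3$ and the simple eigenvalue $-N/3$, and its other eigenvalues are zero. The projector $E$ onto the first eigenspace has constant diagonal $p=2/N$.

Let $G=\widehat G\oplus1$, with weight $L$ on the leading $N\times N$ block and weight $\mu$ elsewhere. Then
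$$
X^*=\tfrac N2E\oplus1,\qquad Z^*=L\big(\tfrac N2E-\widehat G+\tfrac N6I_N\big)\oplus0
$$
are positive semidefinite, satisfy $X^*Z^*=0$, and make \eqref{rncm} vanish. Moreover, $X^*+Z^*\succ0$. Below we extend $E$ and $I_N$ by a zero row and column. We exhibit two affine subspaces through $U^*$ on which the iteration is linear near $U^*$. By \eqref{fejer}, an orbit that starts close to $U^*$ stays close.

First, let $f\ne0$ lie in the range of $E$, let $e_n$ be the last coordinate vector, and put $V=fe_n^T+e_nf^T$. For $U=U^*+\alpha V$ with $\alpha$ small, we have $X=X^*+\alpha V$, $Z=Z^*$ and $\cR(U)=\sigma\mu\alpha V$. The error is thus multiplied by $1-\rho\sigma\mu$ at each step.

Second, let $U=U^*+\alpha E-\beta(I_N-E)$ with $\alpha,\beta$ small, and put $s=\sigma L$. Then $X=X^*+\alpha E$, $\sigma Z=\sigma Z^*+\beta(I_N-E)$, and
$$\cR(U)=p\alpha I_N+(s\alpha+\beta)(E-pI_N).$$
An iteration therefore multiplies $(\alpha,\beta)^T$ by $I-\rho M$, where
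$$
M=\begin{pmatrix}p+(1-p)s&1-p\\-p(1-s)&p\end{pmatrix},\qquad\det M=p,\qquad\tr M=2p+(1-p)s .
$$
One eigenvalue of $M$ has modulus at least $\frac12\tr M$. The other has modulus at most
$$\frac{2p}{\tr M}=\frac4{4+(N-2)s}\le\frac4{\sigma\nu},$$
because $\sigma\nu=(N-1)s$ and $s\le2$. Hence the spectral radius of $I-\rho M$ is at least $1-4\rho/(\sigma\nu)$. For a suitable real starting vector, which may be scaled freely, it equals $\limsup_k\|(\alpha_k,\beta_k)\|^{1/k}$. Since $p\ne1$, the number $\beta_k$ is a fixed linear combination of $\alpha_k$ and $\alpha_{k+1}$. Thus $\limsup_k|\alpha_k|^{1/k}$ has the same value.

The theorem follows from $\min\{\sigma\mu,\,4/(\sigma\nu)\}\le5/K$.
\end{proof}

\begin{rem}
Under \eqref{par} we have $\rho<2$ and $K\ge\max\{L/(2\mu),\,2\sqrt{\nu/\mu}\}\ge\frac25K_*$. So no choice of penalty and relaxation improves the worst-case time scale of Corollary \ref{cor} by more than an absolute constant.
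\end{rem}

\begin{rem}
Higham's method is slow on $\widehat G$ even from its standard starting point. There \eqref{hig} gives $U^k=\widehat G-t_kI_N$ with $t_0=0$ and $t_{k+1}=(1-p)t_k+\frac13$. Hence
$$X^k-X^*=\tfrac N6\,(1-2/N)^kE .$$
With Theorem \ref{thm:higham}, this shows that its worst-case time scale for $n\times n$ data with entries in $[-1,1]$ is of order $n$. Changing the penalty from $1$ to $n^{-1/2}$ reduces the order to $\sqrt n$.
\end{rem}

\section{Generalizations and Extensions}\label{sec:ext}

Theorem \ref{thm:rate} and Lemma \ref{lem:red} apply to any problem of the form \eqref{cqp}. We give two further applications.

By Schoenberg's theorem, $-X$ is a Euclidean distance matrix if and only if $\diag(X)=0$ and $X$ belongs to the cone
$$\cC=\{X\in\cS^n:\ v^TXv\ge0\mbox{ for all }v\perp\one\}.$$
For $G\in\cS^n$ with zero diagonal, the weighted nearest Euclidean distance matrix problem is therefore
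\begin{equation}\label{edm}
\min_X\ \frac12\sum_{i,j}\omega_{ij}(X_{ij}-G_{ij})^2\quad\mbox{s.t.}\quad\diag(X)=0,\ \ X\in\cC .
\end{equation}
Assumption \ref{as} holds, since $I-\one\one^T$ is feasible and interior to $\cC$. Projection methods for \eqref{edm} go back to \cite{GM,GHHW}, and its nondegeneracy was proved by Qi \cite{Qi}. The rate we obtain depends neither on $G$ nor on the starting point.

\begin{thm}\label{thm:edm}
For problem \eqref{edm}, define $K$ by \eqref{K} with $\nu:=\max_i\sum_{j\ne i}\omega_{ij}$. For every $G$ and $U^0$, the conclusions of Theorem \ref{thm:rate} hold with $\Lambda=26K/\eta$. In particular, the parameters $\sigma,\rho$ of Corollary \ref{cor} give $\Lambda=O\big(L/\mu+\sqrt{nL/\mu}\big)$.
\end{thm}

\begin{proof}
The cone $\cC$ contains the subspace $\{v\one^T+\one v^T:v\in\bR^n\}$, and its normal vectors are orthogonal to this subspace. Hence $Z\one=Z^*\one=0$. The vector $h=\diag(e)$ thus satisfies $h_i=-\sum_{j\ne i}e_{ij}$, where $e_{ij}=\sigma\omega_{ij}d_{ij}-r_{ij}$. Since $n-1\le\nu/\mu$, the Cauchy--Schwarz inequality gives $\|h\|\le a$. Apply Lemma \ref{lem:red} with $\Theta=0$.
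\end{proof}

Now consider a general CQSDP satisfying Assumption \ref{as}. Its solution is called nondegenerate if $Y=0$ is the only matrix in $\Ran\cA^*$ with $YX^*=0$. Equivalently, there is a constant $\chi$ such that
\begin{equation}\label{chi}
\|Y\|\le\chi\,\|Y(X^*)^{1/2}\|\qquad\mbox{for all }Y\in\Ran\cA^* .
\end{equation}

\begin{thm}\label{thm:qsdp}
Suppose that \eqref{chi} holds, and define $K$ by \eqref{K} with $\nu:=\chi^2(L\|X^*\|_2+\|Z^*\|_2)$. For every $U^0$, the conclusions of Theorem \ref{thm:rate} hold with
$$\Lambda=30K/\eta+4\chi^2\|U^0-U^*\| .$$
Moreover, $\limsup_k\|X^k-X^*\|^{1/k}\le2^{-\rho\eta/(1440K)}$.
\end{thm}

\begin{proof}
In the notation \eqref{not}, inequality \eqref{chi} gives
$$\|\cP^\perp e\|\le\chi\|e(X^*)^{1/2}\|+\chi\|X^*\|_2^{1/2}\|\cP e\| .$$
Since $\|\cP e\|\le\sigma\sqrt L\|d\|_\cQ+\|r\|$, the second term is at most $a$. Since $Z^*X^*=0$ and $\|e\|\le\|U-U^*\|$,
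$$
\|e(X^*)^{1/2}\|^2=\sigma^2\ip{Z^2}{X^*}\le\sigma\|Z\|_2\,\gamma\le\big(\sigma\|Z^*\|_2+\|U-U^*\|\big)\gamma .
$$
Thus Lemma \ref{lem:red} applies with $\Theta=K+\chi^2\|U-U^*\|$. By \eqref{fejer}, we get $\|U^k-U^*\|\le\Lambda\|r^k\|$ for all $k$. This proves the first claim and shows that $U^k\to U^*$. For the second claim, apply the first with $U^j$ as the starting point and let $j\to\infty$.
\end{proof}

\begin{rem}
The constant $\chi$ is often known in advance. Suppose that $\Ran\cA^*$ is closed under squaring, and that some feasible matrix satisfies $\widehat X\succeq\beta I$ with $\beta>0$. For $Y\in\Ran\cA^*$ we then have
$$\|Y(X^*)^{1/2}\|^2=\ip{Y^2}{X^*}=\ip{Y^2}{\widehat X}\ge\beta\|Y\|^2,$$
so one may take $\chi^2=1/\beta$. This covers prescribed diagonal blocks and a prescribed partial trace. In particular, $\chi=1$ for correlation matrices with an arbitrary positive definite $\cQ$.
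\end{rem}

\section{Conclusions}\label{sec:con}

We have shown that the modified $3$-block ADMM solves the weighted nearest correlation matrix problem at a global linear rate with time scale $1/(\sigma\mu)+\sigma\nu$, and that this order is attained. For entries in $[-1,1]$ and comparable weights, $O(\sqrt n\log(n/\varepsilon))$ eigenvalue decompositions suffice. We also obtained the sharp asymptotic factor of Higham's method, and explicit global rates for distance matrices and nondegenerate CQSDP.

The absolute constants in Sections \ref{sec:eb}--\ref{sec:ext} have not been optimized, and the lower bounds concern Algorithm 1 only. Zero weights, and more generally a singular $\cQ$, are not covered. It remains open whether some other method can solve \eqref{ncm} with substantially fewer than $\sqrt n$ eigenvalue decompositions in the worst case.

\end{document}
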